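# Hardness of choosing a convergent restart for GMRES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The restarted method GMRES($s$) is called convergent for a matrix of order $n$ if it converges for every initial residual. This always holds for $s=n$, and Zítko asked how a smaller convergent restart can be found. We prove that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish two kinds of matrices. For the first kind, each cycle of length at least $n^\varepsilon$ reduces every residual by the factor $1-n^{-5}$. For the second kind, not even GMRES($n-1$) is convergent. The matrices are real, and both they and their eigenvector matrices have condition number at most $1+\varepsilon$.

Hence, unless P = NP, a polynomial-time rule that always returns a convergent restart gives nothing better than $n$ on some matrices for which $n^\varepsilon$ suffices. If FPT ≠ W[1], the same holds with any non-decreasing unbounded computable function in place of $n^\varepsilon$, and $n/2$ in place of $n$. We also show that deciding convergence exactly is complete for the universal theory of the reals.

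KEY WORDS: restarted GMRES; convergence; complete stagnation; computational complexity

## 1. INTRODUCTION

Consider a non-singular system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n \tag{1.1}$$

Starting from a residual $r_0$, the GMRES method [1] produces in $s$ steps the shortest vector $r_s$ in $r_0+\operatorname{span}\{Ar_0,\dots,A^sr_0\}$. Since storage grows with $s$, the method is usually restarted after every $s$ steps. We call the resulting process GMRES($s$) *convergent* if its residuals tend to zero for every $r_0$.

Elman [2] proved that every restart is convergent if the symmetric part of a real matrix $A$ is positive definite. Zítko [3] proved that GMRES($s$) is convergent whenever the system

$$z^HA^jz=0\qquad\text{for } j=1,\dots,s \tag{1.2}$$

has no solution $z\neq0$. The condition is also necessary, because a solution is left unchanged by every cycle. We say that such a vector *stagnates for $s$ steps*. Thus there is a number $s_*(A)$ such that GMRES($s$) is convergent exactly for $s\ge s_*(A)$. We have $s_*(A)\le d(A)\le n$, where $d(A)$ is the degree of the minimal polynomial.

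The central question of Reference [3] is how to find a useful upper bound for $s_*(A)$. It is shown there that $s_*(A)\le j$ if $A^j$ has a positive definite Hermitian part, and that for normal matrices (1.2) reduces to a linear program formed from the eigenvalues. The general case is left open.

Simoncini and Szyld [4] gave further sufficient conditions that are easy to test. Faber, Joubert, Knill and Manteuffel [5] studied (1.2) through a generalized field of values. They showed that GMRES($s$) can be convergent although no single residual polynomial of degree $s$ gives a contraction; see also References [6, 7]. The extreme case $s_*(A)=n$, called *complete stagnation*, was characterized by Zavorin, O'Leary and Elman [8] and by Meurant [9], but these characterizations do not give an efficient test for general matrices.

References [10, 11] construct matrices with prescribed residuals for one initial vector, and Reference [12] bounds the number of matrix–vector products needed to solve (1.1). These results do not address the difficulty of estimating $s_*(A)$ from the entries of $A$.

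For fixed $s$, the algorithms of Barvinok [13] and of Grigoriev and Pasechnik [14] decide the solvability of (1.2) in polynomial time. We show that, under standard complexity assumptions, essentially nothing more is possible for general matrices.

1. It is NP-hard to distinguish $s_*(A)\le n^\varepsilon$ from $s_*(A)=n$, even for real matrices with condition number at most $1+\varepsilon$ (Theorem 3.1). In particular, it is NP-hard to decide whether complete stagnation can occur.
2. If FPT ≠ W[1], the time needed to distinguish $s_*(A)\le s$ from $s_*(A)\ge n-n^\varepsilon$ is not bounded by polynomials of a degree independent of $s$. Under the exponential time hypothesis the degree cannot be $o(s)$, which matches the known upper bound (Theorem 3.2).
3. With $s$ as part of the input, the solvability of (1.2) is as hard to decide as that of an arbitrary system of real polynomial equations (Theorem 4.1).

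Section 2 contains the main construction. Section 3 applies it to the choice of the restart. Section 4 treats the exact problem and convergence for almost all initial residuals.

We use Euclidean norms, exact arithmetic and the following notation.

| Symbol | Meaning |
|---|---|
| $S_n$ | the unit sphere in $\mathbb C^n$ |
| $\kappa(A)$ | $\lVert A\rVert\,\lVert A^{-1}\rVert$ |
| $\mathbf i$ | $\sqrt{-1}$ |
| $\mathbb Q(\mathbf i)$ | complex numbers with rational real and imaginary parts |
| $\ell$ | the length of the input in bits |

For a real matrix one may define $s_*(A)$ using real or complex residuals. The results of Sections 2 and 3 hold for both definitions.

The assumption FPT ≠ W[1] is equivalent to the following statement [15]: for no computable $f$ can the existence of a $k$-clique in a graph with $\nu$ vertices be decided in time $f(k)\nu^{O(1)}$. The exponential time hypothesis (ETH) excludes even the time $f(k)\nu^{o(k)}$ [16].

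## 2. MATRICES WITH A SHORT RESTART OR MAXIMAL STAGNATION

We place the eigenvalues close to the $p$ rays on which $\lambda^p>0$. These rays are the axes of the set $\mathcal P_p$ of Reference [3], so GMRES($p$) would be convergent if the matrix were normal. We then tilt the eigenvectors slightly. The $p$ innermost eigenvalues will carry a hard feasibility problem. The others will be able to prolong stagnation, but not to start it.

The data of the feasibility problem are integers $q\ge1$, $v\ge0$, $K$ and matrices $G_1,\dots,G_c$ over $\mathbb Q(\mathbf i)$. The matrix $G_m$ has $\rho_m$ rows and $q+v$ columns, and

$$\|G_m\|\le K,\qquad G_1=(K,0,\dots,0)$$

A vector $(x,\sigma)$ is *admissible* if $x\in S_q$, $x_1\ge0$ and $\sigma\in\{-1,1\}^v$. We distinguish two cases.

**(F)** Some real admissible vector satisfies $\|G_m(x,\sigma)\|\ge1+1/K$ for all $m$.

**(I)** Every admissible vector satisfies $\|G_m(x,\sigma)\|\le1-1/K$ for some $m$.

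Related max–min problems are known to be NP-hard [17]. We prove what we need about this one in Section 3.

Choose integers $p$ and $N$ with

$$p\equiv3\pmod 6,\qquad 6(v+c)+3\le p\le K,\qquad N\ge K^{304} \tag{2.1}$$

and put

$$\theta=K^{-8},\quad \zeta=e^{2\pi\mathbf i/p},\quad d=p(N+1),\quad \tau_0=1,\quad \tau_l=\theta^{-24}l^4\quad(1\le l\le N)$$

All constants in $O(\cdot)$ are absolute, and we assume that $K$ exceeds a sufficiently large absolute constant $K_0$. For a function $f$ on the residues modulo $p$ we write $\hat f(j)=\sum_kf_k\zeta^{jk}$.

The eigenvalues are indexed by the $d$ *nodes* $\alpha=(l,k)$, where $0\le l\le N$ and $k$ is a residue modulo $p$. We put $\bar\alpha=(l,-k)$. Nodes with $l\ge1$ are *outer*. The *inner* nodes, with $l=0$, are of four kinds:

- the *root* $o=(0,0)$;
- the *sign nodes* $(0,\pm3m)$, $1\le m\le v$;
- the *test nodes* $(0,\pm3(v+m))$, $1\le m\le c$;
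- the remaining, *idle* nodes.

Let $t_k=\pm1$ for $k=\pm3(v+m)$, $1\le m\le c$, and let $t_k=0$ otherwise.

For distinct numbers $\lambda_\alpha$ define

$$u_\alpha=p\prod_{\alpha'\ne\alpha}\frac{\lambda_{\alpha'}}{\lambda_{\alpha'}-\lambda_\alpha}$$

Lagrange interpolation, evaluated at zero, gives

$$\sum_\alpha u_\alpha=p,\qquad \sum_\alpha u_\alpha\lambda_\alpha^j=0\quad(1\le j<d) \tag{2.2}$$

**Lemma 2.1.** *In time polynomial in $N$ one can compute distinct numbers $\lambda_\alpha\in\mathbb Q(\mathbf i)$ with $\lambda_{\bar\alpha}=\overline{\lambda_\alpha}$ such that*

$$\lambda_{0,k}^j=\zeta^{jk}+O(K^2\theta^4)\quad(0\le j\le p),\qquad \lambda_{l,k}^p=\tau_l(1+O(\theta))\quad(l\ge0) \tag{2.3}$$

$$u_{0,k}=1+\mathbf i\theta^4t_k+O(\theta^7),\qquad u_{l,k}=O(\theta^{24}l^{-6})\quad(l\ge1) \tag{2.4}$$

*Proof*

We first ignore rationality. Put $\lambda_{l,k}=\tau_l^{1/p}\zeta^k$ for $l\ge1$, and

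$$\lambda_{0,k}=\zeta^k(1+\delta_k),\qquad \delta_k=-\frac{\mathbf i\theta^4}{p}\sum_{j=1}^{p-1}\frac{\hat t(j)}{j}\,\zeta^{-jk}$$

Since $t$ is real and odd, $\hat t$ is purely imaginary, and so $\delta_{-k}=\overline{\delta_k}$. Also $|\delta_k|\le K\theta^4$, which gives (2.3).

By construction, $j\hat\delta(j)+\mathbf i\theta^4\hat t(j)=0$ for $0\le j<p$. We have $\lambda_{0,k}^j=\zeta^{jk}(1+j\delta_k+O(K^4\theta^8))$, and therefore

$$\sum_k(1+\mathbf i\theta^4t_k)\lambda_{0,k}^j=\sum_k\zeta^{jk}+O(K^5\theta^8)\qquad(0\le j<p)$$

In the row-sum norm, the Vandermonde matrix $(\lambda_{0,k}^j)$ differs by $O(K^3\theta^4)$ from $(\zeta^{jk})$, whose inverse has norm 1. Its own inverse thus has norm at most 2. Hence the numbers defined like $u_{0,k}$, but from the inner nodes alone, equal $1+\mathbf i\theta^4t_k+O(\theta^7)$. The outer nodes multiply them by

$$\prod_{l=1}^N(1-\lambda_{0,k}^p/\tau_l)^{-1}=1+O(\theta^{24})$$

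This proves the first part of (2.4).

Now let $\alpha=(l,k)$ be outer. The other nodes of level $l$ contribute the factor $1/p$ to $u_\alpha$. The other outer levels contribute a factor of modulus

$$\prod_{m\ne l}\frac{m^4}{|m^4-l^4|}=\frac{2\,(N!)^2}{(N-l)!\,(N+l)!}\prod_{m\ne l}\frac{m^2}{m^2+l^2}\le\frac2{l^2}$$

where $1\le m\le N$. The inner nodes would contribute $(1-\tau_l)^{-1}$ if all $\delta_k$ were zero. Since $|\lambda_\alpha|\ge1+1/p$, the numbers $\delta_k$ change each of these $p$ factors by a relative amount $O(K^2\theta^4)$. Hence $u_\alpha=O(l^{-2}/\tau_l)$, which is the second part of (2.4).

Finally, the moduli and mutual distances of the $\lambda_\alpha$ lie between $N^{-O(1)}$ and $N^{O(1)}$. Round them to accuracy $N^{-C}$, respecting conjugation, where $C$ is a large absolute constant. This changes every $u_\alpha$, and every $\lambda_\alpha^j$ with $j\le p$, by a factor $1+O(\theta^7)$. ∎

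We turn to the eigenvectors. A vector $y\in\mathbb C^n$ consists of one block $y_\alpha$ for each node. The root block has dimension $q$, the two blocks at $(0,\pm3(v+m))$ have dimension $\rho_m$, and all other blocks are scalars. Thus

$$n=d+q-1+2\sum_{m=1}^c(\rho_m-1) \tag{2.5}$$

Let $h$ denote the first entry of $y_o$, and put $y^\pm=(y_o,y_{0,\pm3},\dots,y_{0,\pm3v})$. Define a matrix $F$ by $(Fy)_o=0$,

$$(Fy)_{0,3(v+m)}=\theta^4G_my^+,\qquad (Fy)_{0,-3(v+m)}=\theta^4\overline{G_m}\,y^-$$

and $(Fy)_\alpha=g_\alpha h$ at all other nodes, where

$$g_\alpha=\begin{cases}\theta^2&\text{at sign nodes}\\ \theta^5&\text{at idle nodes}\\ \theta^{11}l^{-3}&\text{at outer nodes }(l,k)\end{cases}$$

Let $\Lambda$ multiply the block $y_\alpha$ by $\lambda_\alpha$, and set

$$E=F+F^H,\qquad V=I+\tfrac12E,\qquad A=V\Lambda V^{-1} \tag{2.6}$$

We have $\|E\|=O(K^{1/2}\theta^2)$.

The conjugation $(Jy)_\alpha=\overline{y_{\bar\alpha}}$ commutes with $\Lambda$, $V$ and $A$. There is an orthonormal basis of $\mathbb C^n$ consisting of vectors fixed by $J$, with entries in $\{0,1,(1\pm\mathbf i)/2\}$. In this basis $A$ is real and rational, and the real vectors are exactly those fixed by $J$. GMRES is invariant under a unitary change of basis, so we continue to calculate in the original one.

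For $z=Vy$ put $a=(V^HV-I)y=E(y+Ey/4)$. Then

$$z^HA^jz=\sum_\alpha w_\alpha\lambda_\alpha^j,\qquad w_\alpha=\|y_\alpha\|^2+a_\alpha^Hy_\alpha \tag{2.7}$$

By (2.2), $z$ stagnates for $d-1$ steps if $w_\alpha=u_\alpha$ for all $\alpha$. This is a block form of the stagnation system of Reference [8].

If $\|y\|^2\le6K$, then $\|Ey\|=O(K\theta^2)$, and the definition of $F$ gives

$$\begin{aligned}
\|a\|&=O(K\theta^2)\\
a_\alpha&=g_\alpha(h+O(\theta))\quad\text{at sign, idle and outer nodes}\\
a_{0,3(v+m)}&=\theta^4(G_my^++O(\theta))
\end{aligned}\tag{2.8}$$

Here we used that $F^H$ contributes only at the root and at the sign nodes, and that its contribution at the latter is $O(K^2\theta^4)$.

**Theorem 2.1.** *Let $K\ge K_0$ and let (2.1) hold. The real form of the matrix (2.6) can be computed in time polynomial in $N$ and the length of the data. It satisfies*

$$d(A)=p(N+1),\qquad \kappa(V)\le1+1/K,\qquad \kappa(A)\le(1+1/K)\,n^{5/p}$$

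(i) *In case* (F), *some real vector stagnates for $d(A)-1$ steps, so that $s_*(A)=d(A)$.*

(ii) *In case* (I), *$\|r_p\|\le(1-n^{-5})\|r_0\|$ for every $r_0\in\mathbb C^n$, so that $s_*(A)\le p$.*

*Proof*

The initial assertions follow from Lemma 2.1, the bound for $\|E\|$ and $\tau_N\le N^5$.

(i) For a vector $a\ne0$ and a number $u$, put $\beta=\|a\|$ and

$$\Delta=\beta^2/4+\operatorname{Re}u-(\operatorname{Im}u/\beta)^2$$

If $\Delta>0$, the two vectors

$$Y_\pm(a,u)=\Big(-\frac\beta2\pm\sqrt\Delta+\mathbf i\,\frac{\operatorname{Im}u}{\beta}\Big)\frac a\beta$$

solve $\|Y\|^2+a^HY=u$. This equation also implies $\|Y\|\le\beta+|u|^{1/2}$.

Take $(x,\sigma)$ from (F). The form of $G_1$ gives $x_1\ge1/K$. Let $\mathcal Y$ be the set of all $y$ with $Jy=y$ such that

- $y_o=\varrho x$ with $|\varrho-1|\le\theta$;
- $|y_{0,\pm3m}-\sigma_m|\le K^2\theta$ for $1\le m\le v$;
- $\|y_\alpha\|\le2$ at test and idle nodes;
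- $|y_{l,k}|\le1/l$ at outer nodes.

This set is non-empty, compact and convex. On it, $\|y\|^2\le6K$ and $1/(2K)\le h\le2$. By (2.8), $g_\alpha/(3K)\le|a_\alpha|\le3g_\alpha$ wherever $g_\alpha$ is defined.

Define a map $\Phi$ on $\mathcal Y$ as follows. At the root, put $\Phi(y)_o=(u_o-a_o^Hy_o)^{1/2}x$. Elsewhere, put $\Phi(y)_\alpha=Y_\pm(a_\alpha,u_\alpha)$, taking the sign $\sigma_m$ at the two sign nodes $(0,\pm3m)$ and the sign $+$ otherwise. Using (2.4) and (2.8), we check that $\Phi$ is well defined and maps $\mathcal Y$ into itself.

- *Root.* The number $u_o-a_o^Hy_o$ is real by symmetry and equals $1+O(K\theta^2)$.
- *Sign nodes.* Here $\beta=O(\theta^2)$, $\operatorname{Im}u_\alpha/\beta=O(K\theta^5)$ and $a_\alpha/\beta=1+O(K\theta)$. Hence $\Delta=1+O(\theta^4)$ and $\Phi(y)_\alpha=\sigma_m+O(K\theta)$.
- *Idle nodes.* Here $\operatorname{Im}u_\alpha/\beta=O(K\theta^2)$, so $\Delta>0$ and $|\Phi(y)_\alpha|\le2$.
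- *Test nodes.* We have $\|G_my^+\|\ge1+1/K-O(K^{7/2}\theta)$. Hence $\beta\ge\theta^4(1+1/(2K))$ at both nodes belonging to $G_m$. Since $|\operatorname{Im}u_\alpha|=\theta^4(1+O(\theta^3))$ and $\operatorname{Re}u_\alpha=1+O(\theta^7)$, we get $\Delta>0$ and $\|\Phi(y)_\alpha\|\le2$.
- *Outer nodes.* Here $|u_\alpha|/\beta^2=O(K^2\theta^2)$, so $\Delta>0$ and $|\Phi(y)_\alpha|\le2\beta\le1/l$.

The relations $a_{\bar\alpha}=\overline{a_\alpha}$ and $u_{\bar\alpha}=\overline{u_\alpha}$ give $J\Phi(y)=\Phi(y)$. The map is continuous, so it has a fixed point $y$ by Brouwer's theorem. At this point $w_\alpha=u_\alpha$ for every $\alpha$, and $z=Vy$ is the required real vector.

(ii) Let $z=r_0$, scaled so that $\|z\|^2=p$, and let $y=V^{-1}z$. Then (2.8) applies. Put

$$\mu=\max_{1\le j\le p}|z^HA^jz|,\qquad T=\sum_{l,k}\tau_l\|y_{l,k}\|^2$$

By (2.3), at each node $\alpha=(l,k)$ we have

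$$\operatorname{Re}(\lambda_\alpha^pw_\alpha)\ge\tfrac34\tau_l\|y_\alpha\|^2-2\tau_l\|a_\alpha\|\|y_\alpha\|\ge\tfrac12\tau_l\|y_\alpha\|^2-4\tau_l\|a_\alpha\|^2$$

By (2.8), $\sum\tau_l\|a_{l,k}\|^2=O(K^2\theta^{-2})=O(\theta^{-3})$. Summation over the nodes therefore gives

$$T\le2\mu+O(\theta^{-3}) \tag{2.9}$$

We claim that $\mu\ge\theta^5$. Suppose that $\mu<\theta^5$. We construct an admissible vector that contradicts (I).

First we remove the outer nodes. From (2.9), (2.4) and $|w_\alpha|\le\frac32\|y_\alpha\|^2+\frac12\|a_\alpha\|^2$ we obtain

$$\sum_{l\ge1}\sum_k\tau_l\,(|w_{l,k}|+|u_{l,k}|)=O(\theta^{-3})$$

For $l\ge1$ and $0\le j\le2p/3$ we have $|\lambda_{l,k}|^j\le2\tau_l^{2/3}\le2\theta^8\tau_l$. Put $e_k=w_{0,k}-u_{0,k}$. Subtracting (2.2) from (2.7) gives $\sum_ke_k\lambda_{0,k}^j=O(\theta^5)$ for these $j$. By (2.3),

$$\hat e(j)=O\big(\theta^5+K^3\theta^4\max_k|e_k|\big)\qquad(0\le j\le2p/3) \tag{2.10}$$

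Next we estimate $e_k$ and its imaginary part $f_k$. By (2.4), (2.7) and (2.8), $f_k=O(K^{3/2}\theta^2)$. Moreover,

$$\overline{\hat e(-j)}=\hat e(j)-2\mathbf i\hat f(j) \tag{2.11}$$

Every residue modulo $p$ has the form $\pm j$ with $0\le j\le2p/3$. Fourier inversion, (2.10) and (2.11) thus give

$$\max_k|e_k|=O\big(K^{5/2}\theta^2+K^3\theta^4\max_k|e_k|\big)$$

and hence $\max_k|e_k|=O(K^{5/2}\theta^2)$. It follows that

$$\|y_{0,k}\|=1+O(\theta)\qquad\text{for all }k \tag{2.12}$$

and that the right-hand side of (2.10) is $O(\theta^5)$.

If $p/3\le j\le2p/3$, then (2.10) applies to both $j$ and $p-j$, so (2.11) gives $\hat f(j)=O(\theta^5)$. If $3\nmid k$, the node $(0,k)$ is idle, and (2.4), (2.8), (2.12) give $f_k=O(\theta^5)$. If $3\mid k$, we use that $\zeta^3$ is a primitive root of unity of order $p/3$:

$$\frac3p\sum_{p/3\le j<2p/3}\hat f(j)\zeta^{-jk}=f_k+O\Big(\sum_{3\nmid k'}|f_{k'}|\Big)$$

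Hence $f_k=O(K\theta^5)$ for all $k$, which means

$$\operatorname{Im}(a_{0,k}^Hy_{0,k})=\theta^4t_k+O(K\theta^5) \tag{2.13}$$

At the test nodes, (2.13), (2.8) and (2.12) imply

$$\|G_my^+\|\ge1-O(K\theta)\qquad(1\le m\le c)$$

For $m=1$ this gives $|h|\ge1/(2K)$. After multiplying $z$ by a number of modulus one, we may assume that $h>0$.

At a sign node, the same three relations give $h\operatorname{Im}y_{0,3m}=O(\theta)$. By (2.12), $y_{0,3m}=\sigma_m+O(K\theta)$ for some $\sigma_m\in\{-1,1\}$. With $x=y_o/\|y_o\|$, the vector $(x,\sigma)$ is admissible and lies within $O(K^{3/2}\theta)$ of $y^+$. Therefore

$$\|G_m(x,\sigma)\|\ge1-O(K^{5/2}\theta)>1-1/K$$

for all $m$. This contradicts (I) and proves the claim.

Now (2.9) gives $T=O(\theta^{-8}\mu)$. For an exponent $j$ at which $\mu$ is attained,

$$\|A^jz\|^2=O(\tau_NT)=O(\theta^{-37}N^4\mu^2)$$

Since $N\ge\theta^{-38}$, we have $p\|A^jz\|^2\le N^5\mu^2/2$. Minimizing the residual along $A^jz$ alone yields

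$$\|r_p\|^2\le\|z\|^2-\frac{\mu^2}{\|A^jz\|^2}\le(1-2N^{-5})\|z\|^2$$

As $N\le n$, assertion (ii) follows. ∎

## 3. DISCUSSION OF THE CHOICE OF THE RESTART

If $q=1$ and every $G_m$ is a single row, then $n=d(A)$ by (2.5). Case (F) then gives complete stagnation.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Consider real rational matrices $A$ of order $n$ with simple eigenvalues, with $\kappa(A)\le1+\varepsilon$, and with an eigenvector matrix of condition number at most $1+\varepsilon$. It is NP-hard to distinguish the following cases.*

(a) *There is an $s\le n^\varepsilon$ such that $\|r_s\|\le(1-n^{-5})\|r_0\|$ for every $r_0\in\mathbb C^n$.*

(b) *There is a real $r_0\neq0$ such that $r_0=r_1=\dots=r_{n-1}$.*

*Proof*

We reduce from 3SAT [18]. Given a formula in $v$ variables, take $q=1$, so that $x=1$ in every admissible vector. Represent truth values by $\sigma_m=\pm1$. Besides $G_1$, introduce for each clause the linear form $3x+L_1+L_2+L_3$, where $L_1,L_2,L_3$ are its literals, written as $\pm\sigma_m$.

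This form is zero if the clause is false and at least 2 otherwise. A satisfiable formula therefore gives case (F), and an unsatisfiable one gives case (I).

Fix an integer $C\ge\max(304,1/\varepsilon)$. Let $p\equiv3\pmod6$ be the least integer that is at least $K_0$ and $6(v+c)+3$ and satisfies

$$(1+1/p)\,p^{5(C+2)/p}\le1+\varepsilon$$

Put $K=p$ and $N=p^C$. Then $p^C\le n\le p^{C+2}$, the construction takes polynomial time, and Theorem 2.1 gives all the assertions. ∎

We next consider restarts that are much smaller than any power of $n$. By Reference [14], the real solvability of $k$ quadratic equations with rational coefficients can be decided in time $\ell^{O(k)}$. System (1.2) together with $\|z\|^2=1$ consists of at most $2s+1$ such equations. Convergence of GMRES($s$) is thus decidable in time $\ell^{O(s)}$. The next theorem shows that this cost is needed even for a very rough estimate of $s_*(A)$.

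**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$. Let the input be an integer $s$ and a real rational matrix $A$ with $d(A)\ge n-n^\varepsilon$ and $\kappa(A)\le2n^{5/s}$. Consider the problem of distinguishing the following cases.*

(a) *$s<d(A)$ and $\|r_s\|\le(1-n^{-5})\|r_0\|$ for every $r_0\in\mathbb C^n$.*

(b) *Some real vector stagnates for $d(A)-1$ steps.*

*If* FPT ≠ W[1], *the problem cannot be solved in time $f(s)\ell^{O(1)}$ for any computable $f$. Under* ETH, *it cannot be solved in time $f(s)\ell^{o(s)}$.*

*Proof*

Let a graph on $\{1,\dots,\nu\}$ and an integer $k\le\nu$ be given. We may assume that $\nu$ is large. Take $v=0$, and let $x$ consist of a first entry $h$, vectors $\xi^1,\dots,\xi^k\in\mathbb C^\nu$ and scalars $\eta_1,\dots,\eta_k$. For each $a=1,\dots,k$ consider the four forms

$$\|\xi^a\|^2-|h|^2,\quad \sum_i i\,|\xi_i^a|^2-\bar h\eta_a,\quad \sum_i i^2|\xi_i^a|^2-|\eta_a|^2,\quad \bar h\sum_i\xi_i^a-|h|^2 \tag{3.1}$$

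Add the form

$$\sum_{a<b}\ \sum_{i\not\sim j}\overline{\xi_i^a}\,\xi_j^b \tag{3.2}$$

where $i\not\sim j$ means that the vertices are equal or non-adjacent. Each of these $4k+1$ forms can be written as $x^HMx$ with $\|M\|\le\nu^2$.

If $i_1,\dots,i_k$ is a clique, all forms vanish when $h=1$, $\eta_a=i_a$ and $\xi^a$ is the $i_a$th coordinate vector. After normalization, the first entry of this real vector is at least $\nu^{-2}$.

Conversely, suppose that all forms have modulus at most $\nu^{-12}$ at some complex unit vector. The first and third forms in (3.1) give $|h|^{-2}=O(\nu^3)$. After division of the vector by $h$, we have $h=1$ and all forms are $O(\nu^{-9})$. The first three forms then give

$$\sum_{i<j}(i-j)^2|\xi_i^a|^2|\xi_j^a|^2=\|\xi^a\|^2\sum_i i^2|\xi_i^a|^2-\Big(\sum_i i\,|\xi_i^a|^2\Big)^2=O(\nu^{-7})$$

Let $i_a$ be the position of a largest entry of $\xi^a$. Its squared modulus is at least $1/(2\nu)$. The squared moduli of the other entries therefore sum to $O(\nu^{-6})$, and their moduli sum to $O(\nu^{-5/2})$. By the fourth form, $\xi^a_{i_a}=1+O(\nu^{-5/2})$. Hence (3.2) equals the number of pairs $a<b$ with $i_a\not\sim i_b$, up to $O(\nu^{-1/2})$. This number must be zero, so $i_1,\dots,i_k$ is a clique.

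Put $K=\nu^{29}$. Besides $G_1$, use the matrices

$$G=(1+1/K)(I+\nu^{-16}\omega M)$$

where $M$ runs through the $4k+1$ forms and $\omega\in\{\pm1,\pm\mathbf i\}$. If there is a clique, we are in case (F). If there is none, then for each unit vector $x$ we can choose $M$ and $\omega$ with $\operatorname{Re}(\omega x^HMx)\le-\nu^{-12}/\sqrt2$. For this choice

$$\|(I+\nu^{-16}\omega M)x\|^2\le1-(\sqrt2-1)\nu^{-28}$$

so we are in case (I).

Here $c=16k+5$. Apply Theorem 2.1 with $s=p=96k+33$ and with $N$ a sufficiently large fixed power of $K$. By (2.5), $n-d(A)=O(\nu^3)$, which is at most $n^\varepsilon$. The matrix is computed in time $\nu^{O(1)}$, with an exponent independent of $k$. Both assertions now follow from the results on cliques quoted in Section 1. ∎

We can now answer the question of Reference [3]. Call an algorithm a *restart rule* if, for every non-singular real rational matrix $A$, it returns an integer $j(A)$ such that GMRES($j(A)$) is convergent.

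**Corollary 3.1.**

(i) *If* P ≠ NP, *every polynomial-time restart rule returns $j(A)\ge n$ for infinitely many matrices in case* (a) *of Theorem 3.1.*

(ii) *Assume* FPT ≠ W[1], *and let $\varphi$ be a non-decreasing computable integer function. There is a polynomial-time restart rule with $j(A)\le n/2$ for all matrices of sufficiently large order $n$ satisfying $s_*(A)\le\varphi(n)$ if and only if $\varphi$ is bounded.*

*Proof*

(i) In case (b) of Theorem 3.1, every rule returns at least $n$. A rule returning less than $n$ on all but finitely many matrices in case (a) would therefore decide 3SAT.

(ii) If $\varphi$ is bounded, test the finitely many restarts up to its bound by the algorithm of Reference [14]. Return the least convergent one, or $n$ if there is none.

If $\varphi$ is unbounded, increase $N$ in the proof of Theorem 3.2 until $\varphi(N)\ge96k+33$. A graph without a $k$-clique then gives $s_*(A)\le\varphi(n)$, and a graph with one gives $s_*(A)>n/2$. The rule would decide the clique problem in time $f(k)\nu^{O(1)}$. ∎

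*Remark 1*

Many sufficient conditions involve an auxiliary object, such as a polynomial in $A$ with definite Hermitian part. Suppose that a sufficient condition for the convergence of GMRES($n-1$) can be verified in polynomial time once an object of polynomial length is supplied. If it covered all matrices in case (a) of Theorem 3.1, every unsatisfiable formula would have a short certificate. Hence no such condition covers them unless NP = coNP.

## 4. FURTHER OBSERVATIONS AND REMARKS

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations with integer coefficients. It contains NP. The class $\forall\mathbb R$ consists of the complementary problems. We use Schaefer's result [19] that it is $\exists\mathbb R$-complete to decide whether a system of equations of degree at most two has a solution in the unit ball.

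**Theorem 4.1.** *Given $A$ and $s$, deciding whether* GMRES($s$) *is convergent is $\forall\mathbb R$-complete. This holds for rational matrices with real residuals, and for matrices over $\mathbb Q(\mathbf i)$ with complex residuals.*

*Proof*

Membership follows from the criterion (1.2).

For hardness, take a system of degree at most two in a vector $\xi$ from the unit ball. Homogenize it with a variable $h$, and add the equation $\|\xi\|^2+\eta^2=h^2$ with a new variable $\eta$. We obtain quadratic forms in $x=(\xi,\eta,h)$ that have a non-zero common real zero exactly when the system is solvable. In the complex case, add the Hermitian forms $\operatorname{Im}(\bar x_ax_b)$, which force $x$ to be a multiple of a real vector. Finally, append the negative of the sum of all the forms. This gives Hermitian matrices $M_1,\dots,M_c$ with $\sum_m M_m=0$.

Put $s=2c-1$, $\lambda_0=2^{-s-2}$ and $\lambda_i=i$ for $1\le i\le s$. The values $u_i$ at zero of the Lagrange polynomials for these nodes satisfy

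$$u_i=(-1)^i\binom si\frac{\lambda_0}{i-\lambda_0}\quad(i\ge1),\qquad \sum_{i\ge1}|u_i|\le\frac12$$

Let

$$U=\sum_{m=1}^c|u_{2m-1}|,\qquad R=1-\sum_{m=1}^{c-1}u_{2m},\qquad \gamma=U/R$$

Choose a rational $\delta>0$ so small that the right-hand sides below are positive definite, and find matrices $X_m$ with

$$X_mX_m^H=4\gamma(1+\gamma)\frac{|u_{2m-1}|}{U}\,I+\delta M_m \tag{4.1}$$

Rectangular solutions over $\mathbb Q$ or $\mathbb Q(\mathbf i)$, respectively, can be computed in polynomial time. Take an $LDL^H$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$.

With $X=(X_1,\dots,X_c)$ we have $XX^H=4\gamma(1+\gamma)I$. Write $z=(x,y,t)$, where $y=(y_1,\dots,y_c)$ is partitioned like the columns of $X$ and $t$ has $c-1$ entries. Let $\Lambda$ multiply $x$, $y_m$ and $t_m$ by $\lambda_0$, $\lambda_{2m-1}$ and $\lambda_{2m}$, respectively. Put

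$$V=\begin{pmatrix}I&X&0\\0&I&0\\0&0&I\end{pmatrix},\qquad A=V\Lambda V^{-1}$$

Then $z^HA^jz=\sum_{i=0}^sw_i\lambda_i^j$, where

$$w_{2m-1}=\|y_m\|^2+x^HX_my_m,\qquad w_{2m}=|t_m|^2\qquad(m\ge1)$$

and $\sum_i w_i=\|z\|^2$. A unit vector stagnates for $s$ steps exactly when $w_i=u_i$ for $1\le i\le s$. With $\beta=1/(2+2\gamma)$ we have the identity

$$\operatorname{Re}\sum_mw_{2m-1}+\gamma(\|x\|^2+\|y\|^2)=(1+\gamma)\|y+\beta X^Hx\|^2 \tag{4.2}$$

If a unit vector $z$ stagnates, then $\|x\|^2+\|y\|^2=R$, and the left-hand side of (4.2) vanishes. Hence $y=-\beta X^Hx$, $x\ne0$ and

$$w_{2m-1}=-\beta(1-\beta)\|X_m^Hx\|^2$$

By (4.1) and $\sum_m M_m=0$, these numbers are proportional to the $u_{2m-1}$ exactly when $x^HM_mx=0$ for all $m$.

Conversely, let $x\neq0$ be a common zero of the forms. Put $y=-\beta X^Hx$, scale so that $\|x\|^2+\|y\|^2=R$, and set $t_m=\sqrt{u_{2m}}$. The numbers $w_{2m-1}$ are proportional to the $u_{2m-1}$, and by (4.2) they have the same sum $-U$. Thus $z$ is a stagnating unit vector. ∎

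The solutions of (1.2) that occur in Section 2 form a set of measure zero, so one might hope that the difficulty disappears if convergence is required only for almost all $r_0$. Embree [20] exhibited small examples with whole regions of initial residuals for which restarted GMRES fails. The following elementary argument gives such regions for our matrices.

**Proposition 4.1.** *If $z$ stagnates for $2m$ steps, then* GMRES($m$) *fails to converge for all $r_0$ in a neighbourhood of $z$.*

*Proof*

The vectors $Az,\dots,A^mz$ are independent. Otherwise, since $A$ is non-singular, $z$ would lie in their span, to which it is orthogonal.

Put $D(r)=(r^HA^jr)_{j=1}^m$. For $r$ near $z$, one cycle gives $r'=r-\sum_{i=1}^mc_iA^ir$, where the coefficients $c_i$ and $\|r'-r\|$ are bounded by $C\|D(r)\|$ for a constant $C=C(A,z)$. Since $r'\perp A^jr$,

$$r'^HA^jr'=-\sum_{i=1}^mc_i\,r'^HA^{i+j}r\qquad(1\le j\le m)$$

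As $r\to z$, the factors $r'^HA^{i+j}r$ tend to $z^HA^{i+j}z=0$. Hence $\|D(r')\|\le\|D(r)\|/2$ on a closed ball about $z$ that does not contain zero. If $\|r_0-z\|+2C\|D(r_0)\|$ is smaller than its radius, all restart residuals remain in this ball. ∎

*Remark 2*

In case (b) of Theorem 3.1, every restart smaller than $n/2$ therefore fails on an open set. Unless P = NP, even a polynomial-time rule that guarantees convergence only for almost all $r_0$ must return at least $n/2$ on infinitely many matrices in case (a).

*Remark 3*

All these results concern the worst case over matrices. They say nothing about a single prescribed right-hand side, or about special classes such as discretizations of a fixed differential operator. The factor $1-n^{-5}$ guarantees a polynomial number of cycles per digit of accuracy, not fast convergence. We have not tried to optimize the exponents.

## REFERENCES

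1. Saad Y, Schultz MH. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 1986; **7**:856–869.
2. Elman HC. Iterative methods for large sparse nonsymmetric systems of linear equations. PhD thesis, Yale University, 1982.
3. Zítko J. Generalization of convergence conditions for a restarted GMRES. *Numerical Linear Algebra with Applications* 2000; **7**:117–131.
4. Simoncini V, Szyld DB. New conditions for non-stagnation of minimal residual methods. *Numerische Mathematik* 2008; **109**:477–487.
5. Faber V, Joubert W, Knill E, Manteuffel T. Minimal residual method stronger than polynomial preconditioning. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**:707–729.
6. Toh KC. GMRES vs. ideal GMRES. *SIAM Journal on Matrix Analysis and Applications* 1997; **18**:30–36.
7. Faber V, Liesen J, Tichý P. Properties of worst-case GMRES. *SIAM Journal on Matrix Analysis and Applications* 2013; **34**:1500–1519.
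8. Zavorin I, O'Leary DP, Elman H. Complete stagnation of GMRES. *Linear Algebra and its Applications* 2003; **367**:165–183.
9. Meurant G. Necessary and sufficient conditions for GMRES complete and partial stagnation. *Applied Numerical Mathematics* 2014; **75**:100–107.
10. Greenbaum A, Pták V, Strakoš Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**:465–469.
11. Vecharynski E, Langou J. Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles. *Numerical Linear Algebra with Applications* 2011; **18**:499–511.
12. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
13. Barvinok AI. Feasibility testing for systems of real quadratic equations. *Discrete and Computational Geometry* 1993; **10**:1–13.
14. Grigoriev D, Pasechnik DV. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity* 2005; **14**:20–52.
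15. Downey RG, Fellows MR. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science* 1995; **141**:109–131.
16. Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 2006; **72**:1346–1367.
17. Sidiropoulos ND, Davidson TN, Luo ZQ. Transmit beamforming for physical-layer multicasting. *IEEE Transactions on Signal Processing* 2006; **54**:2239–2251.
18. Garey MR, Johnson DS. *Computers and Intractability*. Freeman: San Francisco, 1979.
19. Schaefer M. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Pach J (ed.). Springer: New York, 2013; 461–482.
20. Embree M. The tortoise and the hare restart GMRES. *SIAM Review* 2003; **45**:259–266.
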